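# Exact Debiasing of LLM Ranking Scores by Optional Stopping

Claude

*Autonomous unpublished manuscript*

## Abstract

Debiased estimators of leaderboard scores correct the predictions of a judge with human votes. For nonlinear scores, they leave a bias that is quadratic in the judge's error. We ask whether the *labeling policy* can remove this bias while the estimator stays unchanged. (i) For Bradley–Terry projections and Rank Centrality, we give explicit policies that make the one-step estimator exactly unbiased for every judge. When the judge is right, variance and expected cost equal those of the A-optimal design. Efficient inference then needs no nuisance rate, and valid inference needs no consistency. (ii) We characterize the smooth, nondegenerate scores for which this is possible: they map coordinate lines into lines and coordinate planes into planes. (iii) We determine the price of unbiasedness when the judge errs by $\delta$. It is $O(\delta^2)$ for these scores and of exact order $\delta$ wherever the geometric condition fails. For nonlinear scores it is also of exact order $\delta$ if the policy cannot react to the votes, as in randomized multilevel Monte Carlo.

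## 1 Introduction

Leaderboards rank large language models (LLMs) from pairwise votes. Frauen et al. (2026) describe the target as a *generalized average ranking score* (GARS), $\theta=\mathbb E[F(\mu(X))]$, where $\mu(x)$ collects the preference probabilities on prompt $x$. Their one-step estimator linearizes $F$ at a prediction $\hat\mu(x)$ and corrects it with weighted residuals. Their labeling policy buys each vote independently, with a probability chosen to minimize the variance.

Linearization leaves a remainder, so their guarantee assumes $\|\hat\mu-\mu\|=o_p(n^{-1/4})$. This is a strong assumption when $x$ is free text, and a fixed, imperfect judge never meets it. Suppose that a model wins 60% of the votes and the judge predicts 90%. The true log-odds are $0.41$, while the debiased estimate has mean $-1.14$. The two models are ranked in the wrong order.

In this paper, we ask a second question of the labeling policy: **can it also remove the remainder?** We let the policy decide, after each vote, whether to buy another vote on the same prompt. The expected number of votes then depends on the true preferences. If that dependence is chosen correctly, the tangent used by the estimator becomes a secant in expectation.

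Our **contributions** are: (i) explicit policies that make the one-step estimator exactly unbiased for Bradley–Terry (BT) projections and Rank Centrality; (ii) a necessary and sufficient condition on $F$ for such policies to exist; and (iii) matching bounds on the price of unbiasedness, over all sequential policies and all estimators.

## 2 Related work

**Debiased machine learning.** Quadratic remainders are typical of orthogonal scores (Chernozhukov et al., 2018). For several functionals they cannot be improved from passive data without further structure (Balakrishnan et al., 2023). Higher-order corrections borrow residuals from other contexts (Robins et al., 2008). For nonlinear functionals of a regression, Chernozhukov and Shi (2026) reach a remainder of any fixed order, provided a working space reproduces the regression error. We change the design instead, and obtain a zero remainder with no condition on that error.

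**Prediction-powered evaluation.** Known labeling probabilities remove the bias of any predictor from means and from estimating equations that average over single labels (Angelopoulos et al., 2023; Zrnic and Candès, 2024). Sargent et al. (2026) develop this for LLM ranking with adaptive feedback. The argument does not cover an average of a nonlinear function of $\mu(X)$.

**Sequential estimation.** The closest earlier work is DeGroot (1959). For one coin and a given sampling plan, he showed that the bound of Wolfowitz (1947) is attained at a point exactly when the expected sample size is proportional to a difference quotient of the target. Our Eq. (4) is the vector form of his criterion. Bhat and Kulkarni (1966) treat multinomial sampling, and Okamoto et al. (1991) show asymptotically that stopping can remove curvature. We solve the inverse problem: given a target that depends on many coins, decide whether a plan exists and construct it. For the log-odds, the unbiased estimators of Mendo (2025) use $r/(p(1-p))$ observations on average, with efficiency tending to one as $r\to\infty$. Ours have efficiency exactly one at a prescribed point, even with far less than one observation on average.

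**Unbiased simulation.** Randomized multilevel Monte Carlo debiases smooth functions of means with a sample size drawn in advance (Blanchet et al., 2019). A recent preprint (arXiv:2612.50848) separates such sampling from adaptive stopping, by the existence of unbiased procedures for particular targets. Our separation concerns efficiency for smooth targets. We use Bernstein polynomials as in Bernoulli factories (Keane and O'Brien, 1994; Nacu and Peres, 2005). We also use coupling from the past (Propp and Wilson, 1996), in the form given for comparisons by Fotakis et al. (2022).

## 3 Problem setting

**Setting.** There are $K$ models and a finite set $\mathcal E$ of pairs. Pairs may be ordered, or unordered with a random display order. Let $\mathcal U=(0,1)^{\mathcal E}$, let $F:\mathcal U\to\mathbb R^d$ be $C^\infty$, and write $J_e=\partial_eF$. A *box* is a product of nondegenerate compact intervals inside $\mathcal U$. On a given prompt $x$, we write

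$$p=\mu(x),\qquad q=\hat\mu(x)\in\mathcal U,\qquad h=p-q,\qquad v_e(p)=p_e(1-p_e).$$

**Assumption 3.1 (Fresh votes).** Any pair can be queried repeatedly. Given the prompt and the past, a vote on $e$ is Bernoulli$(p_e)$.

This holds if each vote uses newly generated responses and a newly drawn annotator.

**Policies.** A *policy* repeatedly chooses a pair or stops, using earlier votes and an independent random seed. It is *oblivious* if it uses only the seed. Let $N_e$ be the number of votes on $e$, let $N=\sum_eN_e$, and let $m_e(p)=\mathbb E_pN_e$. A non-integer number of votes is rounded randomly to a neighboring integer, preserving its mean.

A *procedure* is a policy together with an estimator $T$ of $F(p)$. It is *regular* on a box if $\mathbb E_pN^2$ and $\mathbb E_p\|T\|^2$ are bounded there.

**The one-step estimator.** Let $R_e(q)$ be the sum of $Y-q_e$ over all votes $Y$ on $e$. Given labeling rates $\pi_e>0$, define

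$$T^{\rm DML}=F(q)+\sum_e\frac{J_e(q)}{\pi_e}R_e(q).\tag{1}$$

The estimator $\hat\theta$ averages (1) over prompts. Frauen et al. (2026) use $N_e\sim\mathrm{Bernoulli}(\pi_e)$.

**Efficiency.** If all $J_e(p)\ne0$, every regular unbiased procedure satisfies the Wolfowitz bound (Lemma A.1):

$$\mathrm{Cov}_p(T)\succeq\sum_e\frac{v_e(p)}{m_e(p)}J_e(p)J_e(p)^\top.\tag{3}$$

**Research questions.**

> **① Exact policies (Sec. 4).** Can a policy make (1) unbiased for every judge, at no cost when the judge is right?
>
> **② Scope (Sec. 5).** For which ranking scores is this possible?
>
> **③ Optimality (Sec. 6).** What must unbiasedness cost when the judge is slightly wrong?

## 4 Exact labeling policies

### 4.1 Motivation

Wald's identity gives, for any policy,

$$\mathbb E_pT^{\rm DML}=F(q)+\sum_e\frac{m_e(p)}{\pi_e}h_eJ_e(q).\tag{2}$$

Under an oblivious policy this is affine in $p$. Otherwise it need not be.

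**Definition 4.1.** A policy is *exact* on a set $\mathcal P\ni q$ if $m_e(q)=\pi_e$ for all $e$ and $\mathbb E_pT^{\rm DML}=F(p)$ for all $p\in\mathcal P$.

Thus we need $m_e=\pi_eg_e$, where $g_e(q)=1$ and

$$F(p)-F(q)=\sum_eg_e(p)\,h_eJ_e(q).\tag{4}$$

At $p=q$, an exact policy has covariance $\sum_ev_eJ_eJ_e^\top/\pi_e$ by Lemma A.1. It therefore attains (3), with the same covariance and expected cost as Bernoulli labeling.

### 4.2 Bradley–Terry projections

On ordered pairs, the BT projection of Frauen et al. (2026) is $F(p)=\sum_eb_e\,\mathrm{logit}(p_e)$, with $b_{(j,k)}=(\mathbf e_j-\mathbf e_k)/(2K)$. Run the following independently for each pair, whose index we drop.

> **Policy BT.**
> 1. Open the pair with probability $2\pi q(1-q)$. Otherwise buy nothing.
> 2. Draw $t$ uniformly from $[0,1]$ and toss a fair coin, once each.
> 3. Buy votes one at a time. After a vote $Y$, let $a=(1-t)q+tY$. Stop with probability $a$ if the coin showed heads, and $1-a$ otherwise.

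**Theorem 4.2 (Exact policy for BT).** *For all $q\in\mathcal U$ and $\pi\in(0,1]^{\mathcal E}$, Policy BT is exact on $\mathcal U$. For a single pair, let $\Delta=(\mathrm{logit}\,p-\mathrm{logit}\,q)/h$, extended continuously to $h=0$, and let $v=p(1-p)$. Then*

$$\frac{\mathbb E_pN}{\pi q(1-q)}=\Delta,\qquad
\frac{\mathbb E_pR(q)^2}{\pi q(1-q)}=(v+h^2)\Big(\frac2v-\Delta\Big)+2h^2\Big(\frac{1-q}{pq}+\frac{q}{(1-p)(1-q)}\Big).\tag{5}$$

*Proof.* See Appendix A.2.

**Interpretation.** The policy opens fewer pairs and stays a little longer on each. At $p=q=1/2$, it opens half as many and buys two votes on average. The BT model itself need not hold.

### 4.3 Rank Centrality

Take all unordered pairs, and let $p_{jk}=1-p_{kj}$ be the probability that $j$ beats $k$. Rank Centrality (Negahban et al., 2017) is the probability vector $F(p)$ solving

$$\sum_{l\ne j}(p_{jl}F_l-p_{lj}F_j)=0\qquad\text{for all }j.$$

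The difficulty is that $m_{jk}$ must depend on all of $p$, while the votes spent on learning about $p$ also enter (1).

Let $q\in[\kappa,1-\kappa]^{\mathcal E}$, and put

$$\varepsilon=\frac1{4K},\qquad \omega_{jk}=\frac{\pi_{jk}}{F_j(q)+F_k(q)},\qquad \rho=\min\Big\{1,\frac{\varepsilon\kappa^2}{3}\min_e\omega_e\Big\}.$$

> **Policy RC.** With probability $1-\rho$, buy nothing. Otherwise:
> 1. Give each model a token bearing its own name. Repeatedly buy a vote on a uniformly random pair, and let the loser copy the winner's token. Stop when all tokens bear the same name $V$.
> 2. Buy one new vote $Z_{jk}=1-Z_{kj}$ on every pair, and let $\tilde Z_{jk}=Z_{jk}-q_{jk}$.
> 3. Buy $\omega_{jk}W_{jk}/\rho-(3-2/K)$ further votes on each pair, where
> $$W_{jk}=\begin{cases}\varepsilon\,(\tilde Z_{jV}\tilde Z_{kV}+Z_{jV}+Z_{kV}),&V\notin\{j,k\},\\ 1+\varepsilon\sum_{l\ne j,k}(\tilde Z_{jl}\tilde Z_{kl}-Z_{lV}),&V\in\{j,k\}.\end{cases}$$

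**Theorem 4.3 (Exact policy for Rank Centrality).** *Policy RC is well defined and exact on the closed cube $[0,1]^{\mathcal E}$. The tails of $N$ are geometric, uniformly in $p$.*

*Proof.* See Appendix A.3.

**Interpretation.** Preferences may be cyclic or deterministic. Step 1 draws $V\sim F(p)$, and its expected cost does not depend on $p$, so Step 3 can subtract that cost. The terms of order $\varepsilon$ keep the subtraction feasible. Their effect on (2) cancels around triangles.

### 4.4 Inference

Let $X_1,X_2,\dots$ be i.i.d. prompts. For prompt $i$, use a judge $\hat\mu_i$ and rates $\pi_i$, which may be fitted to all earlier prompts. Let $T_i$ be the resulting value of (1), and let $c_e>0$ be the cost of a vote on $e$.

**Corollary 4.4 (Inference without nuisance rates).** *Use Policy BT or RC, with the coordinates of $\hat\mu_i$ in $[\kappa,1-\kappa]$ and those of $\pi_i$ in $[\alpha,1]$, where $\kappa,\alpha>0$. For BT, assume that the coordinates of $\mu$ also lie in $[\kappa,1-\kappa]$.*

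1. *For every $n$, $\mathbb E\hat\theta=\theta$ and $\mathbb E\|\hat\theta-\theta\|^2\le C/n$, where $C=C(K,\kappa,\alpha)$.*
2. *Suppose $(\hat\mu_i,\pi_i)(X_i)-(\bar\mu,\bar\pi)(X_i)\to0$ in probability for some fixed functions $\bar\mu,\bar\pi$. Then $\sqrt n(\hat\theta-\theta)\rightsquigarrow\mathcal N(0,\Sigma)$, and the sample covariance of the $T_i$ is consistent for $\Sigma$.*
3. *If also $\bar\mu=\mu$, the expected cost per prompt tends to $\sum_ec_e\mathbb E\bar\pi_e(X)$, and*
$$\Sigma=\mathrm{Cov}\,F(\mu(X))+\mathbb E\sum_e\frac{(v_eJ_eJ_e^\top)(\mu(X))}{\bar\pi_e(X)}.$$

*Proof.* See Appendix A.4.

Part 2 covers any fixed judge, however wrong. The covariance in part 3 is the efficiency bound of Frauen et al. (2026) under Assumption 3.1. It is reached however slowly the judge converges.

**Ties.** Score a tie as $Y=1/2$. Steer the policy with an auxiliary Bernoulli$(Y)$ draw, and keep $Y$ in the residual. This changes neither $m_e$ nor (2), so exactness is preserved.

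## 5 Which ranking scores can be exactly debiased?

Call $F$ *nondegenerate* if no $J_e$ vanishes and, for all $e,f$, the rank of $(J_e,J_f)$ is constant on $\mathcal U$.

**Definition 5.1.** $F$ is *planar at $q$* if

$$\partial_e\partial_fF(q)\in\mathrm{span}\{J_e(q),J_f(q)\}\qquad\text{for all }e,f,\text{ including }e=f.$$

It is *planar* if this holds at every $q\in\mathcal U$.

For nondegenerate $F$, this means that changing one preference probability moves the score vector along a line, and changing two keeps it in a plane. In differential geometry, these are conjugate nets with straight coordinate lines (Bobenko and Suris, 2008).

**Theorem 5.2 (Characterization).** *For nondegenerate $F$, the following are equivalent.*

- *(a) For every $q\in\mathcal U$, some procedure is regular and unbiased on a box around $q$ and attains (3) at $q$.*
- *(b) $F$ is planar.*
- *(c) For every box $\mathcal P$, every $q\in\mathcal P$ and all rates $\pi_e>0$, there is an exact policy on $\mathcal P$ under which every moment of $N$ is bounded on $\mathcal P$.*

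*The implication (a)⇒(b) holds separately at each $q$, and needs only that all $J_e(q)\ne0$.*

*Proof.* See Appendix A.6.

**Interpretation.** If any estimators achieve local efficiency without bias, the one-step estimator does so under a suitable policy, on an arbitrarily large box. A pointwise condition on second derivatives forces the weights in (4) to exist globally and to be positive.

**Examples** (Appendix A.8).

- Borda scores, BT projections, Rank Centrality and its PageRank variant are planar. So is every scalar score with nonvanishing partial derivatives.
- For $K\ge3$, the vector of soft-minimum scores of Frauen et al. (2026) is planar nowhere.
- Frauen et al. (2026) define Rank Centrality by normalizing each row of the transition matrix, without the self-loops of Negahban et al. (2017). For $K\ge3$, that version fails to be planar at almost every $q$. The normalization therefore decides whether exact debiasing is free.

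## 6 Optimal acquisition under an imperfect judge

**Regret.** Fix a box $\mathcal P$ on which no $J_e$ vanishes, an interior point $q$, and a budget multiplier $\lambda>0$. By (3), the criterion $\mathrm{tr}\,\mathrm{Cov}_p(T)+\lambda\sum_ec_em_e(p)$ is at least $2\lambda\sum_ec_e\pi^*_e(p)$, where

$$\pi_e^*(p)=\sqrt{\frac{v_e(p)\|J_e(p)\|^2}{\lambda c_e}}.$$

This is the A-optimal rule of Frauen et al. (2026), without clipping. Define

$$\mathrm{Reg}(p)=\mathrm{tr}\,\mathrm{Cov}_p(T)+\lambda\sum_ec_e\big(m_e(p)-2\pi_e^*(p)\big),\qquad
\mathfrak R(\delta)=\inf\sup_{\|p-q\|_\infty\le\delta}\mathrm{Reg}(p).$$

The infimum is over all procedures that are regular and unbiased on $\mathcal P$. They may depend on $\delta$. Let $\mathfrak R^{\rm obl}(\delta)$ be the same infimum restricted to oblivious policies.

**Theorem 6.1 (Price of unbiasedness).** *As $\delta\to0$:*

1. *If $F$ is nondegenerate and planar, an exact policy with $\pi=\pi^*(q)$ gives $\mathrm{Reg}(p)\le C\|p-q\|^2$ on $\mathcal P$. Hence $\mathfrak R(\delta)=O(\delta^2)$. If $\sum_e\pi_e^*(q)<1$, then $\mathfrak R(\delta)\asymp\delta^2$.*
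2. *If $F$ is not planar at $q$, then $\mathfrak R(\delta)\asymp\delta$.*
3. *If some second derivative of $F$ at $q$ is nonzero, then $\mathfrak R^{\rm obl}(\delta)\asymp\delta$.*

*Proof.* See Appendix A.7.

**Interpretation.** For BT projections and Rank Centrality, reacting to the votes lowers the regret from order $\delta$ to order $\delta^2$, without knowledge of $\delta$. No replication scheme drawn in advance can match this. Where planarity fails, reacting to the votes does not change the order.

## 7 Numerical illustration

Table 1 evaluates (5) for the log-odds of one pair with $p=0.6$. The entries come from closed forms, not simulations. "Work" is the limit of $\mathbb E_pN\cdot\mathrm{Var}_pT^{\rm DML}$ as $\pi\to0$. Its lower bound for unbiased procedures is $1/0.24\approx4.2$.

**Table 1. The same estimator under two policies. The target is 0.405.**

| Judge $q$ | 0.3 | 0.5 | 0.6 | 0.7 | 0.8 | 0.9 |
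|---|---|---|---|---|---|---|
| Mean, Bernoulli labeling | 0.581 | 0.400 | 0.405 | 0.371 | 0.136 | −1.136 |
| Mean, Policy BT | 0.405 | 0.405 | 0.405 | 0.405 | 0.405 | 0.405 |
| Work, Bernoulli labeling | 7.5 | 4.0 | 4.2 | 5.7 | 10.9 | 40.7 |
| Work, Policy BT | 9.5 | 4.7 | 4.2 | 4.9 | 8.8 | 29.0 |

The bias disappears for every judge. The work is comparable, and here it is lower when the judge is overconfident.

## 8 Discussion

**Limitations and future work.** Our policies need repeated, conditionally independent votes, so they do not apply to existing logs with one vote per prompt. The realized cost is random, and its mean equals the planned budget only up to the factors $g_e(p)$. Policy RC opens few prompts and buys many votes on each; we have not optimized its constants. The lower bounds concern binary votes and procedures that are unbiased prompt by prompt.

**Conclusion.** For planar ranking scores, the nuisance-rate condition of debiased estimation can be removed by the way votes are collected. This costs nothing when the judge is right, and only a second-order amount when it is nearly right.

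## Appendix A. Theoretical results

### A.1 Setup

Given the seed, a policy is a decision tree. A leaf has probability $\mathcal L(p)=\prod_ep_e^{\text{wins}_e}(1-p_e)^{\text{losses}_e}$, with score $S_e=\partial_e\mathcal L/\mathcal L=R_e(p)/v_e(p)$. The following facts are standard.

**Lemma A.1.** *Suppose $\mathbb E_pN^2$ is bounded on a box.*

1. *$\mathbb E_pR_e(q)=h_em_e(p)$, $\ \mathbb E_p[R_e(p)R_f(p)]=1_{e=f}\,v_em_e(p)$, and $\mathbb E_pR_e(p)^4\le C\,\mathbb E_pN^2$.*
2. *If a statistic $U$ has bounded second moment on the box, then $\mathbb E_pU$ is $C^1$ and $\partial_e\mathbb E_pU=\mathbb E_p[US_e]$.*
3. *If all $J_e(q)\neq0$, a regular unbiased $T$ satisfies (3) at $q$. Equality holds if and only if $T=T^{\rm DML}$ almost surely under $q$, with $\pi=m(q)$.*

*Proof.* As votes arrive, the $R_e(p)$ are martingales with increments bounded by one, and no two move at the same step. Part 1 follows from optional stopping and Burkholder's inequality. It holds at any $p\in[0,1]^{\mathcal E}$ with $\mathbb E_pN^2<\infty$.

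The function $\mathbb E_p[U1_{N\le t}]$ is a polynomial with derivative $\mathbb E_p[US_e1_{N\le t}]$. Both converge uniformly as $t\to\infty$. For the derivative, use $\|\mathbb E_p[US_e1_{N>t}]\|\le\|U\|_2\|S_e\|_4\,\mathbb P_p(N>t)^{1/4}$. This proves part 2.

By part 2, $\mathbb E_q[TR_e(q)]=v_eJ_e\ne0$, so $m_e(q)>0$. By part 1, $T-T^{\rm DML}$ is centered and uncorrelated with every $R_e(q)$. Hence $\mathrm{Cov}_qT=\mathrm{Cov}_qT^{\rm DML}+\mathrm{Cov}_q(T-T^{\rm DML})$, which gives part 3. ∎

### A.2 Proof of Theorem 4.2

Let $p_t=q+th$. Given $t$ and the coin, the length of an opened run is geometric with parameter $p_t$ or $1-p_t$. Thus

$$\mathbb E_pN=\pi q(1-q)\int_0^1\Big(\frac1{p_t}+\frac1{1-p_t}\Big)dt=\pi q(1-q)\Delta.$$

This equals $\pi$ at $p=q$. Since $\mathrm{logit}'(q)=1/(q(1-q))$, Eq. (2) gives exactness.

For the second moment, condition on opening, on heads and on $t$. Write $R=R(q)$ and $s=v+h^2=\mathbb E(Y-q)^2$. Then $\mathbb ER=h/p_t$ and $\mathbb E[(Y-q)(1-a)]=h(1-q)-ts$. Conditioning on the first vote gives

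$$p_t\,\mathbb ER^2=s+2\big(h(1-q)-ts\big)h/p_t.$$

Let $I=\int_0^1dt/p_t$. Since $\int_0^1dt/p_t^2=1/(pq)$ and $\int_0^1th\,dt/p_t^2=I-1/p$, the average of $\mathbb ER^2$ over $t$ is

$$s(2/p-I)+2h^2(1-q)/(pq).$$

For tails, replace $(p,q)$ by $(1-p,1-q)$. Each case has probability $\pi q(1-q)$, and adding them gives (5). ∎

### A.3 Proof of Theorem 4.3

**Step 1: The token process.** Let $f_t$ map the loser of vote $t$ to the winner and fix the other models. These i.i.d. maps define a Markov chain that moves from $j$ to $k$ with probability $p_{kj}/\binom K2$. Its stationarity equations are those defining $F(p)$. After $t$ votes, model $j$ holds the token $\Phi_t(j)$, where $\Phi_t=f_1\circ\dots\circ f_t$. Let $\tau$ be the first time $\Phi_t$ is constant. It keeps the value $V$ afterwards.

For each $t$, $\Phi_t$ has the law of $f_t\circ\dots\circ f_1$. The range of this forward composition shrinks from size $r$ to $r-1$ exactly when both drawn models lie in it. This has probability $\binom r2/\binom K2$, whoever wins. Hence $\tau$ is distributed as a sum of independent geometric variables whose laws do not depend on $p$, and

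$$\mathbb E\tau=\binom K2\sum_{r=2}^K\binom r2^{-1}=(K-1)^2.$$

By Wald's identity, each pair receives $2-2/K$ of these votes on average.

If $I$ is an independent draw from any stationary law, then $\Phi_t(I)$ has that law and equals $V$ on $\{\tau\le t\}$. So the stationary law is unique, and $V\sim F(p)$.

**Step 2: Expected vote counts.** If $V\notin\{j,k\}$, checking the four values of $(Z_{jV},Z_{kV})$ gives $\varepsilon\kappa^2\le W_{jk}\le3\varepsilon$. Otherwise $|W_{jk}-1|\le2\varepsilon K=1/2$. Thus $\omega_{jk}W_{jk}/\rho\ge3$, the policy is well defined, and $N\le\tau+C$. Adding the three stages gives $m_{jk}(p)=\omega_{jk}\mathbb E_pW_{jk}$.

Write $F=F(p)$. Since $Z$ is independent of $V$,

$$\mathbb E_pW_{jk}=F_j+F_k+\varepsilon u_{jk}+\varepsilon\sum_{l\ne j,k}\big[F_l(p_{jl}+p_{kl})-F_jp_{lj}-F_kp_{lk}\big],$$

where $u_{jk}=\sum_{l\ne j,k}(F_j+F_k+F_l)h_{jl}h_{kl}$. The last sum is the net stationary flow into $\{j,k\}$, which is zero. In particular, $m_{jk}(q)=\pi_{jk}$.

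**Step 3: The secant identity.** Let $\mathbf d_{jk}=\mathbf e_j-\mathbf e_k$ and define the linear map

$$G(p)y=\sum_{j<k}\big(p_{jk}(y_j+y_k)-y_j\big)\mathbf d_{jk}.$$

Then $G(p)F(p)=0$. The chain at $q$ is irreducible, so $G(q)$ is invertible on the zero-sum subspace. Put $z_{jk}=-G(q)^{-1}\mathbf d_{jk}$. As in Schweitzer (1968), $-G(q)(F(p)-F(q))=(G(p)-G(q))F(p)$, which gives

$$F(p)-F(q)=\sum_{j<k}\big(F_j(p)+F_k(p)\big)h_{jk}z_{jk},\qquad J_{jk}(q)=\big(F_j(q)+F_k(q)\big)z_{jk}.\tag{6}$$

By (2) and Step 2, the bias is $\varepsilon\sum_{j<k}u_{jk}h_{jk}z_{jk}$. Group this sum by triangles. As $h$ and $z$ are antisymmetric, the triangle $\{j,k,l\}$ contributes

$$-\varepsilon(F_j+F_k+F_l)\,h_{jk}h_{kl}h_{lj}\,(z_{jk}+z_{kl}+z_{lj})=0.\qquad∎$$

### A.4 Proof of Corollary 4.4

The parameters $(p,q,\pi)$ range over a compact set. On it, $N$ has uniformly geometric tails and $\|T^{\rm DML}\|\le C(1+N)$. By exactness, the $T_i-\theta$ are martingale differences with bounded conditional fourth moments. This gives part 1.

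Each finite vote record has a probability, and a value of (1), that are continuous in $(p,q,\pi)$. The uniform tails therefore make $m_e$ and $\mathcal M(p,q,\pi)=\mathbb E_p[T^{\rm DML}(T^{\rm DML})^\top]$ uniformly continuous. Hence the conditional covariance of $T_i$ given the past converges in $L^1$ to

$$\Sigma=\mathbb E\,\mathcal M(\mu(X),\bar\mu(X),\bar\pi(X))-\theta\theta^\top.$$

The martingale central limit theorem and weak law give part 2. Part 3 follows from $m_e(q)=\pi_e$ and Lemma A.1(1). ∎

### A.5 Prescribing expected vote counts

**Lemma A.2.** *Let $\varphi$ be a smooth vector-valued function on $\mathcal U$, and let $\mathcal P$ be a box.*

1. *Some oblivious policy admits a bounded estimator with mean $\varphi(p)$ on $\mathcal P$.*
2. *If $\varphi$ takes values in $(0,\infty)^{\mathcal E}$, some policy has $m(p)=\varphi(p)$ on $\mathcal P$.*

*In both cases, every moment of $N$ is bounded uniformly in $p$.*

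*Proof.* Replace $\varphi$ by $\zeta\varphi+(1-\zeta)\mathbf 1$, where $\zeta$ is a smooth cutoff with compact support in $\mathcal U$ that equals one on $\mathcal P$. Then $\varphi$ is smooth on the closed cube. Substitute $p_e=(1+\cos\vartheta_e)/2$ and expand in a cosine series. This gives $\varphi=\sum_{k\ge1}P_k$, where $P_k$ has degree at most $k$ in each variable and $\|P_k\|_\infty$ decays faster than any power of $k$.

In one variable, let $\mathcal B_sP(p)=\mathbb E_pP(\bar Y)$, where $\bar Y$ averages $s$ votes. This operator preserves the polynomials of degree at most $k$. On that space, Taylor's theorem and Markov's inequality $\|P'\|_\infty\le2k^2\|P\|_\infty$ give

$$\|\mathcal B_sP-P\|_\infty\le\frac{\|P''\|_\infty}{8s}\le\frac{k^4}{2s}\|P\|_\infty.$$

So $\|\mathcal B_s^{-1}\|\le2$ for $s\ge k^4$, and $\mathcal B_s^{-1}$ tends to the identity as $s\to\infty$. Apply this in each variable. We obtain a statistic $U_k$ of $s_k=k^4$ votes per pair, with mean $P_k(p)$ and coordinates bounded by $\epsilon_k=2^{|\mathcal E|}\|P_k\|_\infty+2^{-k}$.

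For part 1, draw $k$ with probability proportional to $\epsilon_k$, and divide $U_k$ by that probability.

For part 2, let $a=\min_{e,p}\varphi_e(p)>0$. Choose $k_0$ such that $\eta=\sum_{k>k_0}\epsilon_k\le a/4$. For $k>k_0$, the coordinates of $W_k=U_k+2\epsilon_k\mathbf 1$ lie in $[\epsilon_k,3\epsilon_k]$. The polynomial $\sum_{k\le k_0}P_k-2\eta\mathbf 1$ has coordinates at least $a/4$. For large $s_0$, it therefore has an unbiased estimator $W_0$ from $s_0$ votes per pair, with coordinates at least $\epsilon_0=a/8$. The means of the $W_k$, for $k=0$ and $k>k_0$, sum to $\varphi$.

Select level $k$ with probability $\rho_k=c\,\epsilon_k/s_k$, where $c\in(0,1]$ makes the total at most one. With the remaining probability, buy nothing. At level $k$, buy $s_k$ votes per pair, compute $W_k$, and bring the total on $e$ up to $W_{k,e}/\rho_k\ge s_k$. Then $m_e=\sum_k\mathbb E_pW_{k,e}=\varphi_e$. At level $k>k_0$ we have $N_e\le3k^4/c+1$, so all moments are bounded. ∎

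### A.6 Proof of Theorem 5.2

**(c)⇒(a)** follows from Lemma A.1.

**(a)⇒(b).** By Lemma A.1(3), $T=T^{\rm DML}$ almost surely under $q$. The laws of the record at different points of the box are equivalent, because $N<\infty$ almost surely. So the identity holds under each of them. By (2), $F(q+h)-F(q)\in\mathrm{span}\{J_e(q),J_f(q)\}$ whenever $h$ is small and supported on $\{e,f\}$. Differentiating twice gives planarity at $q$.

**(b)⇒(c).** We construct smooth positive functions $g_e$ on $\mathcal U$ satisfying (4). Differentiating (4) at $q$ then gives $g_e(q)=1$, and Lemma A.2(2) with $\varphi_e=\pi_eg_e$ finishes the proof.

**Step 1: Moving one coordinate.** By planarity and nondegeneracy, $\partial_eJ_f=\alpha_{ef}J_f+\beta_{ef}J_e$ with smooth coefficients. We take $\beta_{ef}=0$ when $J_e$ and $J_f$ are parallel, including when $e=f$. Let $r'$ be obtained from $r$ by adding $s$ to coordinate $e$. Solving these linear differential equations, first for $J_e$ and then for $J_f$, gives

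$$F(r')-F(r)=\gamma\,sJ_e(r),\qquad J_f(r')=A_fJ_f(r)+B_f\,sJ_e(r).\tag{7}$$

The coefficients are smooth in $(r,s)$, with $\gamma>0$ and $A_f>0$. Also, $B_f=0$ when $J_f$ is parallel to $J_e$.

**Step 2: Positive weights at one point.** For $p,q\in\mathcal U$, let $\mathcal A=\{f:h_f\ne0\}$, $y_f=h_fJ_f(q)$ and $z=F(p)-F(q)$. We claim that $z$ is a combination of $(y_f)_{f\in\mathcal A}$ with strictly positive coefficients. We use induction on $|\mathcal A|$. For $|\mathcal A|\le1$, the claim follows from (7).

Let $|\mathcal A|\ge2$ and pick any $e\in\mathcal A$. Let $q'$ be $q$ with coordinate $e$ replaced by $p_e$. Apply the induction hypothesis to $F(p)-F(q')$, and use (7) to return to $q$. This gives

$$z=\sum_{f\in\mathcal A}g_f^{(e)}y_f,\qquad g_f^{(e)}>0\ \text{ for all }f\ne e.\tag{8}$$

If the $y_f$ span a line, all the $B_f$ involved vanish. Then $g_e^{(e)}=\gamma>0$, and the claim holds.

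Otherwise, consider the cone generated by the $y_f$ inside their span, which has dimension at least two and contains $z$. Any facet of this cone contains some generator $y_e$. Its inner normal $u$ satisfies $u^\top y_e=0$ and $u^\top y_f\ge0$ for all $f$, with strict inequality for some $f$. Using (8) for this particular $e$ gives $u^\top z>0$. So $z$ satisfies every facet inequality strictly and lies in the relative interior of the cone. That interior is the set of strictly positive combinations of the generators.

**Step 3: Smooth weights.** Fix $q$ and $p^*$. Let $h^*=p^*-q$, with support $\mathcal A$. Number the coordinates so that $\mathcal A$ comes first. Move from $q$ to a general $p$ one coordinate at a time, in this order. Repeated use of (7) gives

$$F(p)-F(q)=\sum_i\gamma_ih_i\Big(\tilde A_iJ_i(q)+\sum_{l<i}\tilde B_{il}h_lJ_l(q)\Big),$$

with coefficients smooth in $p$ and $\gamma_i,\tilde A_i>0$. Thus $\tilde g_l=\gamma_l\tilde A_l+\sum_{i>l}\gamma_ih_i\tilde B_{il}$ solves (4). By the ordering, $\tilde g_l(p^*)>0$ for $l\notin\mathcal A$.

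Let $(g_l^*)_{l\in\mathcal A}$ be the positive coefficients from Step 2 at $p^*$. Near $p^*$, and for $l\in\mathcal A$, replace $\tilde g_l(p)$ by

$$\tilde g_l(p)+\big(g_l^*-\tilde g_l(p^*)\big)h_l^*/h_l.$$

This adds $\sum_{l\in\mathcal A}(g_l^*-\tilde g_l(p^*))h_l^*J_l(q)=0$ to the right side of (4). We now have a smooth solution that is positive near $p^*$. Equation (4) and positivity are preserved by convex combinations, so a smooth partition of unity gives a global solution. ∎

### A.7 Proof of Theorem 6.1

Constants may depend on $F,\mathcal P,q,\lambda$ and the costs, but not on $\delta$. In the lower bounds they do not depend on the procedure.

**Step 1: Regret as a squared distance.** Define

$$a_e(p)=\frac{J_e(p)}{\pi_e^*(p)},\qquad T_p^*=F(p)+\sum_ea_e(p)R_e(p),\qquad D_p=T-T_p^*.$$

We have $\mathbb E_p[TR_e(p)]=v_eJ_e$, $\ v_e\,a_e^\top J_e=\lambda c_e\pi^*_e$, and $v_e\|a_e\|^2=\lambda c_e$. Expanding the square with Lemma A.1 gives

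$$\mathrm{Reg}(p)=\mathbb E_p\|D_p\|^2.\tag{9}$$

**Step 2: Upper bounds.** With $\pi=\pi^*(q)$,

$$T^{\rm DML}-T_p^*=F(q)-F(p)+\sum_ea_e(q)h_eN_e+\sum_e\big(a_e(q)-a_e(p)\big)R_e(p).$$

Hence, under any policy,

$$\mathbb E_p\|T^{\rm DML}-T_p^*\|^2\le C\|h\|^2(1+\mathbb E_pN^2).\tag{10}$$

Together with Theorem 5.2(c), this proves the upper bound in part 1.

For general $F$, Taylor's theorem gives $F(p)=F(q)+\sum_eh_eJ_e(q)+\sum_{e,f}h_eh_fA_{ef}(p)$ with smooth $A_{ef}$. Let $L=\lceil1/\delta\rceil$. With probability $\rho=\rho_0/L$, buy two batches of $L$ votes per pair, giving independent sample estimates $\hat h,\hat h'$ of $h$. In that event, also compute an independent bounded unbiased estimate $\hat A$ of $A$ by Lemma A.2(1).

For a small constant $\rho_0$, this uses at most $\pi_e$ votes on $e$ in expectation. Add a bounded, oblivious number of votes to make $m_e=\pi_e$. Then $\mathbb EN^2\le CL$. Compute $T^{\rm DML}$ from all votes, and put

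$$T=T^{\rm DML}+\frac{1\{\text{batches bought}\}}\rho\sum_{e,f}\hat h_e\hat h'_f\hat A_{ef}.$$

By (2), $T$ is unbiased on $\mathcal P$. For $\|h\|_\infty\le\delta$, (9) and (10) give

$$\mathrm{Reg}(p)\le C\delta^2L+CL(\delta^2+1/L)^2\le C\delta.$$

This proves the upper bounds in parts 2 and 3.

**Step 3: Lower bound in part 1.** By (3), $\mathrm{Reg}(q)\ge\sum_e\lambda c_e(m_e-\pi_e^*)^2/m_e$, evaluated at $q$. Suppose $\sum_e\pi_e^*(q)<1$. Then either $\mathrm{Reg}(q)$ exceeds a positive constant, or $\mathbb E_qN\le1-c$ and hence $\mathbb P(N=0)\ge c$. The event $\{N=0\}$ and the value of $T$ on it depend only on the seed, and there $T_p^*=F(p)$. So (9) gives

$$\mathrm{Reg}(p)+\mathrm{Reg}(q)\ge\tfrac c2\|F(p)-F(q)\|^2.$$

Changing one coordinate of $q$ by $\delta$ makes this at least a constant times $\delta^2$.

**Step 4: Small regret forces short runs.** We turn to the lower bounds in parts 2 and 3. Let $Q$ and $Q'$ be the cubes around $q$ of radii $\delta$ and $\delta/2$. Write $\langle\cdot\rangle$ for the uniform average over $Q$. Let $r=\sup_Q\mathrm{Reg}$. We may assume $r\le1$, so that $\mathbb E_pN\le C$ on $Q$.

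Let $M=\lceil\delta^{-2}\rceil$. A bar denotes a quantity computed from at most the first $M$ votes; thus $\bar N=\min(N,M)$. Abbreviate $R_g=R_g(p)$ and put $\Lambda(p)=\mathbb E_p[N\bar N]$. Then

$$\mathbb E_pN\le\Lambda,\quad \mathbb E_p\bar N^2\le\Lambda,\quad \mathbb E_p\bar R_g^4\le C\Lambda,\quad \mathbb P_p(N>M)\le\delta^4\Lambda.\tag{11}$$

Since $\bar N$ is determined at time $M$, the martingale property also gives

$$\mathbb E_p[\bar N^2R_g^2]\le M\,\mathbb E_p[\bar N\bar R_g^2]+\mathbb E_p[\bar N^2(N-\bar N)]\le CM\Lambda.\tag{12}$$

Choose a smooth $\psi$ with values in $[0,1]$, supported inside $Q$, equal to one on $Q'$, and with $|\partial_e\psi|\le C/\delta$. Put $\Lambda_0=\langle\psi^2\Lambda\rangle<\infty$. The variable $\bar ND_p$ is a linear combination of fixed statistics with coefficients smooth in $p$. So Lemma A.1(2) gives

$$\partial_e\mathbb E_p[\bar ND_p]=\mathbb E_p[\bar ND_pS_e]-\mathbb E_p[\bar N\,\partial_eT_p^*].$$

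Multiply by $\psi^2$ and integrate by parts. Cauchy–Schwarz with (9), (11) and (12) yields

$$\big\|\langle\psi^2\,\mathbb E_p[\bar N\,\partial_eT_p^*]\rangle\big\|\le C\delta^{-1}\sqrt{r\Lambda_0}.$$

Now $\partial_eT_p^*=J_e+\sum_g(\partial_ea_g)R_g-a_eN_e$. The first two terms contribute at most $C\sqrt{\Lambda_0}$ to the average. Take the inner product with $a_e(q)$, and use $a_e(q)^\top a_e(p)\ge c$ on $Q$ for small $\delta$. Summing over $e$ gives $\Lambda_0\le C(1+\sqrt r/\delta)\sqrt{\Lambda_0}$, that is,

$$\sqrt{\Lambda_0}\le C(1+\sqrt r/\delta).\tag{13}$$

**Step 5: Curvature forces long runs.** Choose $e,f$ and a unit vector $u$ with $\Gamma=u^\top\partial_e\partial_fF(q)>0$. In part 2, choose $u$ orthogonal to $J_e(q)$ and $J_f(q)$.

Let $\bar H=\partial_e\partial_f\bar{\mathcal L}/\bar{\mathcal L}=\bar S_e\bar S_f+\partial_f\bar S_e$. Since $|\partial_f\bar S_e|\le C\bar N$, (11) gives $\mathbb E_p\bar H^2\le C\Lambda$. Choose a smooth $\chi\ge0$ supported inside $Q'$, with $\langle\chi\rangle=1$, $\chi\le C$ and $|\partial_e\partial_f\chi|\le C\delta^{-2}$. Define

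$$\Omega=\chi\bar H\,1_{N\le M}+(\partial_e\partial_f\chi)\,1_{N>M}.$$

By (11), $\mathbb E_p\Omega^2\le C\Lambda\,1_{Q'}$.

Split $F(p)-F(q)=\mathbb E_p[T-F(q)]$ according to whether $N\le M$. Integrate against $\partial_e\partial_f\chi$. The part with $N\le M$ is a polynomial, so both derivatives can be moved onto it. This gives

$$\langle\chi\,\partial_e\partial_fF\rangle=\big\langle\mathbb E_p[(T-F(q))\,\Omega]\big\rangle.\tag{14}$$

Substitute $T-F(q)=D_p+(F(p)-F(q))+\sum_ga_gR_g$. The first two terms contribute at most $C(\sqrt r+\delta)\sqrt{\Lambda_0}$ to (14).

For the third, $\Omega$ is determined at time $M$, so

$$\mathbb E_p[R_g\Omega]=\chi\,\mathbb E_p[\bar R_g\bar H]+\mathbb E_p\big[\bar R_g(\Omega-\chi\bar H)1_{N>M}\big].$$

By Hölder's inequality with exponents $4,2,4$, the last term is at most

$$C\Lambda^{1/4}\Lambda^{1/2}(\delta^4\Lambda)^{1/4}1_{Q'}=C\delta\Lambda\,1_{Q'}.$$

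Next, differentiate $\mathbb E_{p'}\bar R_g(p)=(p'_g-p_g)\bar m_g(p')$ twice in $p'$ at $p'=p$:

$$\mathbb E_p[\bar R_g\bar H]=1_{g=e}\,\partial_f\bar m_e+1_{g=f}\,\partial_e\bar m_f.$$

For an oblivious policy, $\bar m$ is constant and this vanishes. For a general policy, it vanishes unless $g\in\{e,f\}$, and it is at most $C\Lambda$ in absolute value by Cauchy–Schwarz. For these two indices, the choice of $u$ in part 2 gives $|u^\top a_g(p)|\le C\delta$.

In both cases, (14) and then (13) give

$$\Gamma-C\delta\le C(\sqrt r+\delta)\sqrt{\Lambda_0}+C\delta\Lambda_0\le C(\delta+r/\delta).$$

Therefore $r\ge c\,\Gamma\delta$ for all small $\delta$. ∎

### A.8 Verification of the examples

**Planar scores.** Borda scores are affine. For BT projections, mixed derivatives vanish and $\partial_e^2F$ is parallel to $J_e$.

For Rank Centrality, (6) gives planarity. It also gives nondegeneracy, because the $z_{jk}$ are pairwise linearly independent. The PageRank variant solves $(\gamma I-G(p))F=\gamma\nu$, for $\gamma>0$ and a probability vector $\nu$. It satisfies (6) with $z_{jk}=(\gamma I-G(q))^{-1}\mathbf d_{jk}$.

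For a scalar score with $J_e\ne0$, the span in Definition 5.1 is all of $\mathbb R$.

**Soft minimum.** Let $F_j=-\beta^{-1}\log\sum_{k\ne j}e^{-\beta p_{jk}}$ on unordered pairs, with $\beta>0$ and $K\ge3$. The first two coordinates of $J_{12}$ have opposite signs. Those of $\partial_{12}^2F$ are both strictly negative. The two vectors are never parallel.

**Row-normalized Rank Centrality.** Removing self-loops gives $\tilde F_j\propto F_j\sum_{l\ne j}p_{lj}$, where $F$ is Rank Centrality. Set $p_{12}=1/2+s$ and all other probabilities to $1/2$. The balance equations give $KF=(1+4s/K,\,1-4s/K,\,1,\dots,1)$, and hence

$$\tilde F_3=\frac{K(K-1)}{K^2(K-1)-16s^2}.$$

At $s=0$ and for $K\ge3$, the first derivative of $\tilde F$ is a nonzero multiple of $\mathbf e_1-\mathbf e_2$. The second derivative has a nonzero third coordinate. So some $2\times2$ minor of $(\partial_{12}\tilde F,\partial_{12}^2\tilde F)$ is a rational function of $p$ that is not identically zero. It is therefore nonzero almost everywhere. ∎
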